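# Correcting Local Adaptivity in Federated Learning: Noise and Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, clients can run AdaGrad locally and restart it in every round. Wang et al. (2021) showed that this biases the solution, and proved for exact gradients that rescaling each client's update removes the bias. We determine how far such corrections extend to stochastic gradients of variance at most $\sigma^2$. We allow every method that combines the client updates through nonnegative diagonal matrices. Consider smooth non-convex objectives, at least two clients, $\tau$ local steps, a small target gradient norm $\gamma\le\sigma$, and an AdaGrad damping constant at most $\gamma$. Up to constants, the optimal number of rounds is that of minibatch SGD with $1+\tau\gamma^2/\sigma^2$ samples per client instead of $\tau$. Thus no correction obtains more than a constant worst-case gain from local steps until $\tau$ exceeds $\sigma^2/\gamma^2$. In that regime a simple correction based on the ballot theorem is optimal. We also show that the original local correction remains biased on a sparse quadratic problem. For restarted Adam with $\beta_1<\sqrt{\beta_2}$, small damping and sufficiently large noise, every such method needs a number of rounds exponential in $\tau$.

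## 1 Introduction

Federated learning trains a model on data held by many clients. In each round the server broadcasts the model, every client takes several optimization steps on its own data, and the server combines the resulting model changes. The FedOpt framework [2] allows different optimizers on the two sides.

Wang et al. [1] proposed to run AdaGrad [3] or Adam [4] on the clients and to reset the optimizer state in every round. They found that local pre-conditioners reweight the clients, which causes a bias that survives as the learning rate tends to zero. Their *local correction* divides each update by the sum of the pre-conditioners that produced it. Their *global correction* rescales the aggregate once more.

They prove convergence of local correction for deterministic clients, support the stochastic case by experiments, and note that better correction matrices may exist. With stochastic gradients, local steps have a second purpose: $\tau$ steps of SGD average $\tau$ samples and so divide the variance by $\tau$. This leads to our question: *How much of this averaging can the best possible correction recover from an adaptive client?* Our contributions are as follows.

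1. We show that local correction keeps a non-vanishing bias under stochastic gradients. The example is a least-squares problem with one sparse feature, any $\tau\ge2$ and small damping (Theorem 1).

2. We find the optimal round complexity over all nonnegative diagonal corrections, for smooth non-convex objectives with bounded variance and damping at most $\gamma$. The $\tau$ local AdaGrad steps are worth $\Theta(1+\tau\gamma^2/\sigma^2)$ samples (Theorem 2). For Adam with $\beta_1<\sqrt{\beta_2}$, the same damping and large enough noise, the lower bound is exponential in $\tau$ (Theorem 3).

3. We construct a correction that is exactly unbiased for i.i.d. gradients. Its variance is at most that of one sample, and no unbiased correction has a smaller worst-case constant (Theorem 4). With plain server gradient descent it attains the optimal round complexity for $\tau\le\sigma^2/\gamma^2$ (Theorem 5).

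**Related Works.** Lee et al. [5] analyze restarted client adaptivity with full-batch gradients and leave the stochastic case open. The stochastic guarantees in [6, 7] rely on optimizer states or step sizes shared across clients. The deterministic trade-off between conditioning and bias is studied in [8] and solved for shared spectral filters in [9]. Nayak et al. [10] reduce the bias of stochastic pre-conditioners in centralized training by sample splitting, which changes the optimizer itself.

Rare large gradients are known to mislead Adam [11] and signSGD [12], and our noise distributions borrow that idea. Lower bounds for AdaGrad and Adam appear in [13, 14, 15]. These results concern specific update rules. They do not cover arbitrary corrections, which can discard every misleading update and amplify the rest. To our knowledge, no earlier work gives tight bounds for this class.

## 2 Preliminaries

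**The Federated Learning Setup.** We minimize $F=\frac1M\sum_{i=1}^MF_i$ over $\mathbb R^d$, starting from $x^{(0)}=0$. All clients take part in every round. Client $i$ has an unbiased stochastic gradient $g_i(x;\xi)$ and draws a fresh independent sample at each step.

**Restarted AdaGrad.** A client starts from the server model $x_0=x^{(t)}$. At step $k=1,\dots,\tau$ it draws a stochastic gradient $g_k$ at $x_{k-1}$ and sets, coordinate by coordinate,

$$
S_k=\sum_{s\le k}g_s,\qquad V_k=\sum_{s\le k}g_s^2,\qquad b_k=\frac1{\sqrt{V_k}+\epsilon},\qquad x_k=x_{k-1}-\eta b_kg_k .
$$

Its update is

$$
\Delta_i^{(t)}=x_0-x_\tau=\eta u,\qquad u=\sum_{k=1}^\tau b_kg_k. \tag{1}
$$

Here $\epsilon>0$ is the damping constant. The experiments of [1] use $\epsilon=10^{-7}$. Our AdaGrad proofs apply equally to $b_k=(V_k+\epsilon^2)^{-1/2}$. Local correction replaces the update by

$$
h_i=\frac{\sum_kb_kg_k}{\sum_kb_k}. \tag{2}
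$$

**General Corrections.** We allow far more freedom than (2).

**Definition 1 (Corrected Method).** A corrected method chooses each client's learning rate before each round, and updates

$$
x^{(t+1)}=x^{(t)}-\sum_{s\le t}\sum_{i=1}^M\Lambda_i^{(t,s)}\Delta_i^{(s)} .
$$

The matrices $\Lambda_i^{(t,s)}$ are diagonal and nonnegative. They may be randomized and may depend on everything that any client has observed so far.

This class contains local and global correction for diagonal pre-conditioners, combined with server SGD, momentum, AdaGrad, Adam or Yogi. It also contains update clipping and coordinate-wise medians. It does not contain non-diagonal corrections or changes to the local steps, such as control variates or a warm-up inside the round.

## 3 How Noise Breaks Local Correction

With exact gradients, (2) averages nearly equal vectors when $\eta$ is small. With stochastic gradients, the weights depend on the noise. Sparse data is the extreme case, because a first gradient equal to zero receives weight $1/\epsilon$.

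**Quadratic Example.** Let $d=1$, $M=2$ and $0<p\le1/2$. Client 1 has sample loss $\xi(x-1)^2/2$ with $\xi\sim\mathrm{Bernoulli}(p)$. Client 2 has exact gradients of $p(x+1)^2/2$. The global minimizer is $0$.

**Theorem 1 (Non-vanishing Bias of Local Correction).** Let $\theta=2p+(1-2p)/\tau$. The function $x\mapsto\lim_{\eta\to0}\mathbb E[h_1+h_2]$ has a zero, and every zero satisfies

$$
\tilde x\le-\frac{1-\theta}{1+\theta}+\frac{2\epsilon\sqrt\tau}{p}.
$$

For $p=1/4$ and any $\tau\ge2$, this gives $\tilde x\le-1/7+8\epsilon\sqrt\tau$. For a rare feature, many local steps and small enough $\epsilon$, the bound approaches $-1$, the minimizer of client 2 alone.

## 4 Effects of Local Steps under Arbitrary Corrections

We now ask what the best correction can do. Our assumptions are as follows.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $F(0)-\inf F\le D$.

**Assumption 2 (Bounded Variance).** $\mathbb E\|g_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.

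**Assumption 3 (Regularity).** For some finite $\ell$, we have $\|\nabla F_i(x)\|\le\ell$ and $\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|\le\ell\|x-y\|$ for all $i,x,y$.

Our methods use $\ell$ and $d$ only to choose a small enough client learning rate. Neither enters the number of rounds. A method *reaches accuracy $\gamma$ in $T$ rounds* if $\mathbb E\min_{t\le T}\|\nabla F(x^{(t)})\|^2\le\gamma^2$. We write

$$
\nu=\frac{\sigma^2}{\gamma^2},\qquad \mathcal T(B)=\frac{LD}{\gamma^2}\Big(1+\frac{\nu}{MB}\Big).
$$

Thus $\mathcal T(B)$ is the usual round bound for minibatch SGD with $B$ samples per client. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 2 (Optimal Round Complexity of Corrected AdaGrad).** Let $M\ge2$, $\tau\ge1$, $\epsilon>0$, $\sigma\ge\gamma$ and $LD\ge10^3\gamma^2$.

(a) There is an instance satisfying Assumptions 1–3, of dimension $O(LD/\gamma^2)$, on which every corrected method needs at least

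$$
c\,\mathcal T\big((1+\epsilon/\gamma)(1+\tau/\nu)\big)
$$

rounds to reach accuracy $\gamma$.

(b) Some corrected method reaches accuracy $\gamma$ in $C\,\mathcal T(1+\tau/\nu)$ rounds on every instance satisfying Assumptions 1–3.

In particular, for $\epsilon\le\gamma$ the optimal number of rounds is

$$
\Theta\left(\frac{LD}{\gamma^2}\left[1+\frac1M\min\Big\{\frac{\sigma^2}{\gamma^2},\ \frac{\sigma^4}{\tau\gamma^4}\Big\}\right]\right).
$$

**Local Steps Do Not Average the Noise.** For $\epsilon\le\gamma$ and $\tau\le\nu$, the optimal complexity has the same order as for $\tau=1$. When $M\tau\le\nu$, it is a factor of order $\tau$ worse than minibatch SGD on the same samples. The noise term of the lower bound already holds for identical clients. By part (a), closing the gap through damping requires $1+\epsilon/\gamma=\Omega(\tau)$.

**Why No Correction Helps.** Suppose that a fraction $p\approx1/\nu$ of the gradients are large spikes that carry the signal, while the rest are small and point the wrong way. If the first spike arrives at step $k$, AdaGrad has already moved about $\eta\sqrt k$ in the wrong direction. All spikes together move it back by only about $\eta\sqrt{1+\tau p}$. The update therefore has the right sign only if $k\lesssim1+\tau p$, which has probability of order $p(1+\tau p)$. A correction cannot change a sign.

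Part (b) rests on the converse: up to constants, no distribution with the same mean and variance makes the right sign rarer (Lemma 3). The method in (b) also uploads each client's mean gradient in order to choose the matrices. Its purpose is to show that (a) is tight.

**Adam Can Be Exponentially Worse.** Restarted Adam takes the steps $\eta\hat m_k/(\sqrt{\hat v_k}+\epsilon)$. Here $\hat m_k$ and $\hat v_k$ are the bias-corrected exponential averages of $g_s$ and $g_s^2$, with parameters $\beta_1$ and $\beta_2$. Definition 1 applies unchanged to its updates.

**Theorem 3 (Corrected Adam).** Let $0\le\beta_1<\sqrt{\beta_2}<1$. There is $\nu_0(\beta_1,\beta_2)$ such that the following holds whenever $\nu\ge\nu_0$, $\epsilon\le\gamma$ and $LD\ge2\gamma^2$. On a one-dimensional convex instance with identical clients that satisfies Assumptions 1–3, every corrected method needs at least $\frac{3}{4M}\beta_2^{-\tau/3}$ rounds to reach accuracy $\gamma$.

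This bound matters once $\tau$ is well above Adam's memory length $1/(1-\beta_2)$.

**Connections with Previous Lower Bounds.** Our hard function adapts the chain of Carmon et al. [16], and the progress argument follows Arjevani et al. [17]. There, one informative sample reveals the next coordinate, so $\tau$ samples help by a factor of $\tau$. Our chain is one-sided: a coordinate is unlocked only by an update of the right sign. The term $LD/\gamma^2$ uses the odd–even splitting of [18].

## 5 Correction Techniques That Attain the Limit

**Ballot Correction.** In each coordinate, let the client send the point of $[\min_kS_k,\max_kS_k]$ closest to zero, where $k$ ranges over $1,\dots,\tau$:

$$
\psi=\begin{cases}\min_kS_k&\text{if all }S_k>0,\\ \max_kS_k&\text{if all }S_k<0,\\ 0&\text{otherwise.}\end{cases} \tag{3}
$$

This takes $O(d)$ memory and no extra communication. The next theorem concerns one coordinate with i.i.d. gradients, which is the situation as $\eta\to0$. In it, a *correction* is a possibly randomized statistic that is always a nonnegative multiple of $u$ in (1).

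**Theorem 4 (An Unbiased Correction Is Worth Exactly One Sample).** Fix $\tau\ge1$ and $\epsilon>0$, and let $g_1,\dots,g_\tau$ be i.i.d. with finite variance.

(a) The statistic $\psi$ is a correction, $\mathbb E\psi=\mathbb Eg_1$, and $\operatorname{Var}\psi\le\operatorname{Var}g_1$.

(b) If a correction $\varphi$ is unbiased for every two-point law, then the supremum of $\operatorname{Var}\varphi/\operatorname{Var}g_1$ over these laws is at least $1$.

The identity behind (a) is a form of the classical ballot theorem [19]. Our contribution is its use as a correction, together with its optimality.

**Dual Averaging: Changing the Client Optimizer.** To beat Theorem 2 one must leave its setting, and a small change suffices. The dual-averaging form of AdaGrad [3] sets $x_k=x_0-\eta b_kS_k$. All gradients then carry the same final weight $b_\tau$, so the local correction of [1] returns exactly $S_\tau/\tau$. Orabona and Pál [21] separate the same two forms of AdaGrad in online learning.

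**Theorem 5 (Convergence with Server Gradient Descent).** Let Assumptions 1–3 hold, with $\sigma\ge\gamma$ and $LD\ge\gamma^2$. Let the server subtract $\alpha$ times the average message. For suitable $\alpha$ and small enough $\eta$:

(a) restarted AdaGrad with ballot correction reaches accuracy $\gamma$ in $C\,\mathcal T(1)$ rounds;

(b) restarted dual-averaging AdaGrad with local correction reaches it in $C\,\mathcal T(\tau)$ rounds.

Part (a) matches Theorem 2 when $\tau\le\nu$ and $\epsilon\le\gamma$. Part (b) is a standard minibatch calculation. It shows that restarting alone does not cause the loss.

## 6 Conclusions

Diagonal corrections can make restarted AdaGrad consistent under noise. With small damping, however, they cannot restore the full variance reduction of local steps, and we found the best achievable round complexity up to constants. The lower bounds use skewed noise of bounded variance, so lighter tails may permit better rates. The upper bounds use small client learning rates and claim no acceleration from adaptivity. For $\epsilon\gg\gamma$, the two bounds in Theorem 2 need not match.

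## A Proof of Theorem 1

There are finitely many sample sequences and $\epsilon>0$. Hence the limit is obtained by evaluating all gradients at $x$, which gives $h_2=p(x+1)$. The limit function is continuous, negative at $-1$ and positive on $[1,\infty)$. So it has a zero, and every zero is below $1$.

Fix $x<1$, put $A=1-x$, and let $N$ be the number of samples with $\xi_k=1$. Each gradient of client 1 is $0$ or $-A$.

If $\xi_1=0$, then $b_1=1/\epsilon$, so $|h_1|\le\epsilon\sum_{n\le N}n^{-1/2}\le2\epsilon\sqrt\tau$.

If $\xi_1=1$, then $\sum_kb_k\ge\tau b_\tau$ and $\sum_{n\le N}n^{-1/2}\le2\sqrt N-1$ give

$$
|h_1|\le\frac A\tau\sum_{n=1}^N\frac{A\sqrt N+\epsilon}{A\sqrt n+\epsilon}\le\frac A\tau\sum_{n=1}^N\sqrt{\frac Nn}\le\frac{A(2N-1)}\tau .
$$

Since $\mathbb E[N\mid\xi_1=1]=1+p(\tau-1)$, we get $\mathbb E|h_1|\le\theta pA+2\epsilon\sqrt\tau$. A zero therefore satisfies $p(1+\tilde x)\le\theta p(1-\tilde x)+2\epsilon\sqrt\tau$, which implies the claim. ∎

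## B Proof of Theorem 2(a)

### B.1 Technical Lemmas

**Lemma 1 (The Right Sign Is Rare).** Let $A\ge2G>0$ and $p=2G/A$. Let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$, and let $a_k\in[0,G]$ be determined by $U_1,\dots,U_{k-1}$. If $g_k=a_k-A\,\mathbf 1\{U_k<2a_k/A\}$, then

$$
\mathbb P\Big(\sum_{s\le k}b_sg_s<0\text{ for some }k\le\tau\Big)\le q:=\Big(17+\frac{8\epsilon}G\Big)p(1+\tau p).
$$

*Proof.* Call a step a spike if its indicator equals $1$. Let $k^*$ be the first spike and $N$ the number of spikes up to step $\tau$. The event requires $k^*\le\tau$. Put $\delta=\epsilon/G$, $H_k=\sum_{s\le k}a_s/G$ and $H=H_{k^*-1}$.

Before $k^*$ we have $V_k\le G^2H$, so these steps contribute at least $H/(\sqrt H+\delta)$. Later non-spikes contribute nonnegative amounts. Every spike has magnitude in $[A/2,A]$, so the $n$-th spike contributes at least $-2/\sqrt n$. A negative partial sum therefore requires

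$$
H<4\sqrt N(\sqrt H+\delta)\le H/2+8N+4\delta N,
$$

that is, $H<(16+8\delta)N$.

Step $k$ is a spike with conditional probability $pa_k/G$, and $H_k$ has increments at most $1$. Thus for every $h\ge0$,

$$
\mathbb P(k^*\le\tau,\ H\le h)\le p\,\mathbb E\sum_{k\le\tau}\mathbf 1\{H_{k-1}\le h\}\frac{a_k}G\le p(h+1).
$$

On $\{k^*\le\tau\}$, let $B$ count the indices $k^*<k\le k^*+\tau$ with $U_k<p$. Then $N\le1+B$, and $B$ is $\mathrm{Binomial}(\tau,p)$ independently of $(k^*,H)$. Take $h=(16+8\delta)(1+B)$ and average over $B$. ∎

We next define the hard function. Let $\Psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Let $\Phi(t)=\int_{-\infty}^t\min\{1,(2-|v|)_+\}\,dv$. Then

$$
0\le\Psi'\le\tfrac32,\qquad|\Psi''|\le6,\qquad0\le\Phi\le3,\qquad0\le\Phi'\le1,\qquad|\Phi''|\le1,
$$

with second derivatives taken almost everywhere. Also $\Phi'=1$ on $[-1,1]$.

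For $x\in\mathbb R^K$, put $x^-=\max(-x,0)$. Let $R(x)=\|x^-\|^2/2$ if $\|x^-\|\le1$, and $R(x)=\|x^-\|-1/2$ otherwise. With subscripts now denoting coordinates and the convention $x_0=1$, define

$$
f(x)=R(x)-\sum_{j=1}^K\Psi(x_{j-1})\Phi(x_j).
$$

We call the $j$-th summand *link $j$*. For $0\le J<K$, let

$$
Z_J=\{x:\ x_{J+1}\le0,\ \ x_j=0\text{ for all }j>J+1\},
$$

and let $Z_J=\mathbb R^K$ for $J\ge K$. These sets increase with $J$. Each is closed under addition and under multiplication by nonnegative diagonal matrices.

**Lemma 2 (A One-Sided Chain).**

1. Any sum of distinct links is $22$-smooth, $R$ is $1$-smooth, and $f(0)-\inf f\le3K$.
2. $-7\le\partial_jf\le0$ everywhere.
3. If $x_K<1$, then $\|\nabla f(x)\|\ge1$.
4. If $x\in Z_J$, then $\partial_jf(x)=0$ for all $j>J+1$.

*Proof.* We have

$$
-\partial_jf(x)=\Psi(x_{j-1})\Phi'(x_j)+\Psi'(x_j)\Phi(x_{j+1})+\frac{x_j^-}{\max\{1,\|x^-\|\}}, \tag{4}
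$$

where the middle term is absent for $j=K$. The three terms are nonnegative and at most $1$, $9/2$ and $1$. All three vanish if $x\in Z_J$ and $j>J+1$. This proves items 2 and 4.

The Hessian of a sum of links is tridiagonal. Its diagonal entries are at most $19$ in absolute value and its off-diagonal entries at most $3/2$. The gradient of $R$ is a composition of nonexpansive maps. Finally, $f(0)\le0$ and $f\ge-3K$. This proves item 1.

For item 3, take the first $j$ with $x_j<1$. If $x_j\ge-1$, the first term of (4) equals $1$. Otherwise $\|x^-\|>1$, and the third terms form a unit vector. ∎

### B.2 Proof of the Lower Bound

Set

$$
\lambda=\frac{138\gamma}L,\qquad K=\Big\lfloor\frac{LD}{828\gamma^2}\Big\rfloor\ge1,\qquad F(x)=2\gamma\lambda f(x/\lambda),\qquad G=14\gamma .
$$

This scaling turns $69$-smooth functions into $L$-smooth ones. It also gives $F(0)-\inf F\le D$, $\ -G\le\partial_jF\le0$, and $\|\nabla F\|\ge2\gamma$ on $Z_{K-1}$. We use two instances with this global objective.

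**Instance 1: Heterogeneous Clients with Exact Gradients.** Split the clients into groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Before scaling, every client holds $R$. One group also holds the odd links and the other the even links, weighted by $M$ divided by the group size. The weight is at most $3$, so Assumptions 1–3 hold.

Suppose that the server model is supported on the first $J$ coordinates. By (4), a client without link $J+1$ never leaves this support. A client with link $J+1$ lacks link $J+2$, so it never moves a coordinate beyond $J+1$. By induction, $x^{(t)}$ and all updates before round $t$ are supported on the first $t$ coordinates. Reaching accuracy $\gamma$ therefore requires

$$
T\ge K. \tag{5}
$$

**Instance 2: Identical Clients with Noise.** Put $A=\sigma^2/(2G)$, so that $p=2G/A=784/\nu$. The quantity $q$ of Lemma 1 satisfies

$$
q\le C(1+\epsilon/\gamma)(1+\tau/\nu)/\nu. \tag{6}
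$$

If $q>1/2$, then (5) and (6) already prove the claim. So assume $q\le1/2$, which implies $A\ge2G$. Define

$$
a_j(x)=\min\Big\{G,\sum_{l\ge j}|\partial_lF(x)|\Big\}-\min\Big\{G,\sum_{l>j}|\partial_lF(x)|\Big\}.
$$

Every client has objective $F$. For $U$ uniform on $[0,1]$, its stochastic gradient has coordinates

$$
[g(x;U)]_j=\partial_jF(x)+2a_j(x)-A\,\mathbf 1\{U<2a_j(x)/A\}.
$$

This is unbiased. Since $\sum_ja_j\le G$, its variance is at most $2AG=\sigma^2$. The functions $a_j$ are Lipschitz, and

$$
\mathbb E\big|[g(x;U)-g(y;U)]_j\big|\le|\partial_jF(x)-\partial_jF(y)|+4|a_j(x)-a_j(y)|.
$$

So Assumption 3 holds.

If $x\in Z_J$, then $g(x;U)$ vanishes beyond coordinate $J+1$. In coordinate $J+1$ we have $\partial_{J+1}F=-a_{J+1}$, so that coordinate has the form in Lemma 1.

*Progress of one client.* Consider a local run started in $Z_J$, and let $y_k$ be its displacement after $k$ steps. Put $k_0=0$. For $r\ge1$, let $k_r$ be the first $k$ with $y_k\notin Z_{J+r-1}$.

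All gradients used up to step $k_r$ are drawn at points of $Z_{J+r-1}$. Hence at time $k_r$, every coordinate beyond $J+r$ has zero displacement and an empty accumulator. This is also true for $r=0$.

From then until $k_{r+1}$, gradients are drawn at points of $Z_{J+r}$. So $k_{r+1}\le\tau$ requires the displacement in coordinate $J+r+1$ to become positive, which means a negative partial sum in Lemma 1. Apply that lemma conditionally on the past at time $k_r$, setting $a_k=0$ after time $\min\{k_{r+1},\tau\}$. It gives $\mathbb P(k_r\le\tau)\le q^r$.

Let $r^*$ be the largest $r$ with $k_r\le\tau$. Then $-\Delta=y_\tau\in Z_{J+r^*}$ and $\mathbb Er^*\le2q$.

*Progress of the server.* Let $J_t$ be the least $J\ge0$ such that $-\Delta_i^{(s)}\in Z_J$ for all $i$ and all $s<t$. Definition 1 and the closure properties of $Z_J$ give $x^{(t)}\in Z_{J_t}$. The bound for one client then yields $\mathbb EJ_T\le2MTq$.

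If $J_T<K$, every iterate up to time $T$ has gradient norm at least $2\gamma$. Accuracy $\gamma$ thus requires $\mathbb P(J_T\ge K)\ge3/4$, and Markov's inequality gives

$$
T\ge\frac{3K}{8Mq}. \tag{7}
$$

Choose the instance with the larger of the bounds (5) and (7), and apply (6). ∎

## C Proof of Theorem 2(b)

### C.1 Technical Lemma

**Lemma 3 (The Right Sign Is Never Rarer).** Let $g_k$ be i.i.d. scalars with mean $m>0$ and second moment $s^2<\infty$, and put $r=m^2/s^2$. For an absolute constant $c_0>0$,

$$
\mathbb P\Big(u\ge\frac m{16(s+\epsilon)}\Big)\ge c_0\min\{1,\ r+\tau r^2\}.
$$

*Proof.* Extend the sequence to all $k\ge1$ and consider the random walk

$$
W_k=S_k-\frac{m}{16s^2}V_k-\frac{km}4,\qquad W_0=0 .
$$

Its drift is positive, so it has a last minimizer $\rho$ almost surely. Put

$$
z=\sqrt{\tau r},\qquad n_0=\lfloor10^{-4}\min\{\tau r,1/r\}\rfloor,\qquad n_1=\lceil16/r\rceil .
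$$

*Step 1: the minimum is early often enough.* The averages $V_k/k$ and $S_k/k$ are backward martingales. Doob's maximal inequality gives

$$
\mathbb P\Big(\sup_{k\ge1}\frac{V_k}k>4s^2\Big)\le\frac14,\qquad
\mathbb P\Big(\sup_{k\ge n_1}\Big|\frac{S_k}k-m\Big|\ge\frac m2\Big)\le\frac4{n_1r}\le\frac14 .
$$

Outside these events, $W_k>0$ for all $k\ge n_1$. Hence $\mathbb P(\rho<n_1)\ge1/2$.

Splitting the walk at time $n$ and reversing its first part, as in [20], gives

$$
\mathbb P(\rho=n)=\mathbb P(W_1\le0,\dots,W_n\le0)\,\mathbb P(\rho=0).
$$

This is non-increasing in $n$. Since $n_0+1\le n_1$, it follows that

$$
\mathbb P(\rho\le n_0)\ge\frac{n_0+1}{2n_1}. \tag{8}
$$

*Step 2: the steps before the minimum are harmless.* Let $Y_k=|g_k|/\sqrt{V_k}\in[0,1]$, with $0/0=0$. Condition on the unordered collection $\{g_1,\dots,g_k\}$ and on all later gradients. This determines $Y_{k+1},Y_{k+2},\dots$. By exchangeability, the conditional mean of $Y_k^2$ is at most $1/k$, so that of $e^{Y_k}$ is at most $1+(e-1)/\sqrt k$. Conditioning in this way for $k=1,2,\dots$ in turn gives

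$$
\mathbb E\exp\Big(\sum_{k\le n}Y_k\Big)\le e^{4\sqrt n}.
$$

Let $E_n$ be the event that $\sum_{k\le n}Y_k>z/16$ or $V_n>\tau s^2$. These events increase with $n$, and $E_0$ is empty. Since $z\ge100\sqrt{n_0}$, Markov's inequality gives

$$
n_0\,\mathbb P(E_{n_0})\le n_0e^{-2\sqrt{n_0}}+n_0^2/\tau\le e^{-2}+10^{-8}<\tfrac12 .
$$

The event $E_n$ is independent of the increments after time $n$, so $\mathbb P(\rho=n,E_n)\le\mathbb P(E_{n_0})\mathbb P(\rho=0)$. The sum over $1\le n\le n_0$ is at most $\mathbb P(\rho\le n_0)/2$. By (8),

$$
\mathbb P(\rho\le n_0\text{ and }E_\rho\text{ fails})\ge\frac{n_0+1}{4n_1}\ge\frac{r(n_0+1)}{68}\ge c_0\min\{1,r+\tau r^2\}.
$$

*Step 3: on this event $u$ is positive.* The definition of $\rho$ implies $S_k\ge S_\rho$ for $k\ge\rho$. Let $X=S_\tau-S_\rho$. Since $\rho\le\tau/2$,

$$
X\ge\frac{m(V_\tau-V_\rho)}{16s^2}+\frac{\tau m}8 .
$$

In particular $X\ge\tau m/8$. Using $V_\rho\le\tau s^2$, we also get $X\ge m(V_\tau+\tau s^2)/(16s^2)\ge z\sqrt{V_\tau}/8$.

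Since $b_k$ is non-increasing, summation by parts gives $\sum_{\rho<k\le\tau}b_kg_k\ge b_\tau X$. Since $b_k\sqrt{V_k}$ is non-decreasing,

$$
\sum_{k\le\rho}b_k|g_k|\le b_\tau\sqrt{V_\tau}\sum_{k\le\rho}Y_k\le\frac{b_\tau z\sqrt{V_\tau}}{16}\le\frac{b_\tau X}2 .
$$

Thus $u\ge b_\tau X/2$. Finally, $(\sqrt{V_\tau}+\epsilon)/X\le8/z+8\epsilon/(\tau m)\le8(s+\epsilon)/m$. ∎

### C.2 Proof of the Upper Bound

**Freezing the Gradients.** Fix a server model $x$. For a run of client $i$, let $g_k^\circ=g_i(x;\xi_k)$ use the same samples at the fixed point $x$. These vectors are i.i.d. Each AdaGrad step moves each coordinate by at most $\eta$, so Assumption 3 gives

$$
\mathbb E\sum_{k\le\tau}\|g_k-g_k^\circ\|\le\omega:=\ell\eta\tau^2\sqrt d. \tag{9}
$$

**Obtaining the Right Signs.** Let $m_{ij}$ and $\sigma_{ij}^2$ be the mean and variance of coordinate $j$ of $g_i(x;\xi)$. Let $m_j$ and $\sigma_j^2$ be their averages over $i$. Call $j$ *significant* if

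$$
m_j^2\ge\max\Big\{\frac{\gamma^2}{16d},\ \frac{\sigma_j^2}{16\nu}\Big\}.
$$

The other coordinates contribute at most $\gamma^2/8$ to $\|\nabla F(x)\|^2$.

Put $Q=1/\nu+\tau/\nu^2$. We claim that for small $\eta$ and each significant $j$, one round produces an update with $[\Delta_i]_jm_j>0$ with probability at least $c\min\{1,MQ\}$.

By symmetry, assume $m_j>0$. Let $I=\{i:m_{ij}\ge m_j/2\}$, so that $\sum_{i\in I}m_{ij}\ge Mm_j/2$. Put $r_i=m_{ij}^2/(m_{ij}^2+\sigma_{ij}^2)$ and $m_0=\gamma/(8\sqrt d)$. For $i\in I$, we have $r_i\ge r_0$, and the margin in Lemma 3 is at least $\delta_0$, where

$$
r_0=\frac{m_0^2}{m_0^2+\sigma^2},\qquad\delta_0=\frac{m_0}{16(m_0+\sigma+\epsilon)} .
$$

In one coordinate, each term $b_kg_k$ is $(2/\epsilon)$-Lipschitz in $(g_1,\dots,g_\tau)$ for the $\ell_1$ norm. By (9), freezing changes $u$ by $\delta_0$ or more with probability at most $2\tau\omega/(\epsilon\delta_0)$. Choose $\eta$ so that this is at most $c_0r_0/2$. The choice does not depend on $x$. By Lemma 3, client $i\in I$ then has the right sign with probability at least $\frac{c_0}2\min\{1,r_i+\tau r_i^2\}$.

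If some $i\in I$ has $r_i\ge1/2$, the claim follows. Otherwise $r_i\ge m_{ij}^2/(2\sigma_{ij}^2)$ on $I$, and Cauchy–Schwarz gives

$$
\sum_{i\in I}r_i\ge\frac{(Mm_j/2)^2}{2M\sigma_j^2}\ge\frac M{128\nu},\qquad\sum_{i\in I}r_i^2\ge\frac M{(128\nu)^2}.
$$

The success probabilities therefore sum to at least $c\min\{1,MQ\}$. The clients are independent, so the claim follows.

**The Method.** The server works in phases. In each phase it keeps $x$ fixed for $n=\lceil C(1+1/(MQ))\rceil$ rounds. For large $C$, each significant coordinate receives an update of the right sign with probability at least $1/2$. Since $\tau/Q\ge\nu/2$, we may also assume $Mn\tau\ge32\nu$.

Let $\hat g$ be the mean of all $Mn\tau$ stochastic gradients in the phase. Their noises are martingale differences, so for small $\eta$,

$$
\mathbb E\|\hat g-\nabla F(x)\|^2\le\frac{2\sigma^2}{Mn\tau}+2L^2\eta^2\tau^2d\le\frac{\gamma^2}8 .
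$$

Let $P$ be the set of coordinates $j$ in which some update of the phase satisfies $[\Delta]_j\hat g_j>0$. The server sets $x_j^+=x_j-\hat g_j/L$ for $j\in P$ and leaves the other coordinates unchanged. Each change is a nonnegative multiple of the corresponding coordinate of some $-\Delta$, so this is a corrected method.

**Descent.** Define $P^*$ like $P$, with $m_j$ in place of $\hat g_j$. For $j\in P^*\setminus P$ we have $\hat g_jm_j\le0$, and hence $(\hat g_j-m_j)^2\ge m_j^2$. Smoothness gives

$$
2L\,[F(x^+)-F(x)]\le\sum_{j\in P}\big[(\hat g_j-m_j)^2-m_j^2\big]\le\|\hat g-\nabla F(x)\|^2-\sum_{j\in P^*}m_j^2 .
$$

Taking expectations,

$$
\mathbb EF(x^+)\le F(x)-\frac1{4L}\Big(\|\nabla F(x)\|^2-\frac{3\gamma^2}8\Big).
$$

Over $\lceil8LD/\gamma^2\rceil$ phases, the average expected squared gradient norm is at most $7\gamma^2/8$. Since $1/Q=\nu/(1+\tau/\nu)$, the total number of rounds is $O(\mathcal T(1+\tau/\nu))$. ∎

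## D Proof of Theorem 3

Let $F'(x)=\min\{0,\ L\max(x,0)-2\gamma\}$. Then $F$ is convex and $L$-smooth, and $F(0)-\inf F=2\gamma^2/L$. Put $p=16/\nu$ and $A=4\gamma/p$, and take $\nu_0\ge32$ so that $p\le1/2$. Use

$$
g=(F'(x)+4\gamma)-A\xi,\qquad\xi\sim\mathrm{Bernoulli}(p).
$$

Assumptions 1–3 hold. The regular part $F'+4\gamma$ always lies in $[2\gamma,4\gamma]$. At a spike ($\xi=1$) we have $|g|\in[A/2,A]$. Let $N$ be the number of spikes in a local run, and split $\hat m_k$ linearly into its regular part and its spike parts.

Let $w=\lceil2\ln p/\ln\beta_2\rceil$. Call step $k$ *clean* if there is no spike among steps $k-w+1,\dots,k$. At least $\tau-Nw$ steps are clean. At a clean step, the older gradients have total weight at most $\beta_2^w\le p^2$ in $\hat v_k$, so $\hat v_k\le32\gamma^2$. The regular part therefore contributes at least $2/(\sqrt{32}+1)>1/4$ to $\Delta/\eta$ at each clean step. At the other steps its contribution is nonnegative.

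A spike at step $s$ has weight at most $\beta_1^{k-s}$ in $\hat m_k$, and it forces $\hat v_k\ge(1-\beta_2)\beta_2^{k-s}A^2/4$. Summing over $k\ge s$, its contribution has magnitude at most

$$
C_\beta=\frac2{\sqrt{1-\beta_2}\,(1-\beta_1/\sqrt{\beta_2})}.
$$

Hence $\Delta/\eta\ge(\tau-Nw')/4$, where $w'=w+4C_\beta$. For small $p$ we have $pw'<1$, and the Chernoff bound gives

$$
\mathbb P(\Delta<0)\le\mathbb P(N\ge\tau/w')\le(epw')^{\tau/w'} .
$$

As $p\to0$, $\ln(epw')/w'\to\frac12\ln\beta_2$. So for $\nu\ge\nu_0(\beta_1,\beta_2)$, this probability is at most $\beta_2^{\tau/3}$, for every $\tau$, starting point and learning rate.

If all $MT$ updates are nonnegative, every server iterate is nonpositive and has $|F'|=2\gamma$. Accuracy $\gamma$ therefore requires $MT\beta_2^{\tau/3}\ge3/4$. ∎

## E Proofs for the Correction Techniques

### E.1 Proof of Theorem 4

(a) With $b_{\tau+1}=0$, summation by parts gives $u=\sum_{k\le\tau}(b_k-b_{k+1})S_k$. The coefficients are nonnegative and sum to $b_1>0$. So whenever $\psi\ne0$, it has the same sign as $u$, and $\psi$ is a correction. Also $|\psi|\le|g_1|$. Both facts hold for every gradient sequence.

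Let $\psi_n$ be the value of (3) on the sequence shifted cyclically by $n$ places. We show that

$$
\sum_{n=1}^\tau\psi_n=S_\tau. \tag{10}
$$

If $S_\tau=0$, every $\psi_n$ vanishes. Otherwise assume by symmetry that $S_\tau>0$, and extend the sequence periodically. Put

$$
\mu_n=\min_{k>n}S_k=\min_{n<k\le n+\tau}S_k .
$$

Then $\psi_n=(\mu_n-S_n)_+$. Since $\mu_{n-1}=\min\{S_n,\mu_n\}$, this equals $\mu_n-\mu_{n-1}$. The sum telescopes to $\mu_\tau-\mu_0=S_\tau$, which proves (10).

All cyclic shifts have the same law, so $\mathbb E\psi=\mathbb Eg_1$. Together with $|\psi|\le|g_1|$, this gives the variance bound.

(b) Let $g_k=A$ with probability $p$, and $g_k=-p^2A$ otherwise. For fixed $p$, as $A\to\infty$, the value of $u$ on each of the $2^\tau$ patterns tends to its value at $\epsilon=0$.

That limit is negative if there is no spike. If there is exactly one spike and it is not first, the limit is at most $-1+(1+p^4)^{-1/2}<0$. So for large $A$,

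$$
\mathbb P(\varphi>0)\le\pi:=p+\tau^2p^2 .
$$

The mean is $m=Ap(1-p+p^2)>0$. Cauchy–Schwarz gives $m^2\le\pi\,\mathbb E\varphi^2$, and therefore

$$
\frac{\operatorname{Var}\varphi}{\operatorname{Var}g_1}\ge\frac{p^2(1-p+p^2)^2(1/\pi-1)}{p(1-p)(1+p^2)^2}\longrightarrow1\qquad(p\to0).\qquad∎
$$

### E.2 Proof of Theorem 5

Suppose that, given the server model, the average message estimates $\nabla F$ with bias of norm at most $\omega$ and variance at most $v$. For $\alpha\le1/L$, smoothness gives

$$
\mathbb EF(x^+)\le F(x)-\frac\alpha2\|\nabla F(x)\|^2+\frac\alpha2\omega^2+\frac{L\alpha^2}2v .
$$

Summing over rounds,

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^{(t)})\|^2\le\frac{2D}{\alpha T}+L\alpha v+\omega^2 .
$$

If $\omega\le\gamma/2$, take $\alpha=\min\{1/L,\ \gamma^2/(2Lv)\}$. Accuracy $\gamma$ is then reached in

$$
O\Big(\frac{LD}{\gamma^2}\Big(1+\frac v{\gamma^2}\Big)\Big)\text{ rounds.} \tag{11}
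$$

(a) The value (3) is the median of $0$, $\min_kS_k$ and $\max_kS_k$. It is therefore $1$-Lipschitz in the gradient sequence for the $\ell_1$ norm. By (9) and Theorem 4(a), the message of client $i$ has bias at most $\omega=\ell\eta\tau^2\sqrt d$. Since $|\psi|\le|g_1|$ in each coordinate, its variance is at most

$$
\sigma^2+\|\nabla F_i(x)\|^2-\|\mathbb E\psi\|^2\le\sigma^2+2\ell\omega .
$$

The clients are independent, so for small $\eta$ we can take $v=2\sigma^2/M$ in (11).

(b) Since $|S_k|\le\sqrt{kV_k}$, the local iterates stay within $\eta\sqrt{\tau d}$ of $x$. The average of the messages $S_\tau/\tau$ thus equals $\nabla F(x)$ plus two terms. One has norm at most $\omega=L\eta\sqrt{\tau d}$. The other has mean zero and second moment at most $\sigma^2/(M\tau)$. For small $\eta$ we can take $v=3\sigma^2/(M\tau)$ in (11). ∎
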